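\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FI}{\mathrm{FI}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\val}{val}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{Public Signals versus Road Closures\\ in Affine Network Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mobility service can sometimes lower the travel time of selfish drivers by withholding information. We identify the source of this gain for public signals in non-atomic network congestion games with affine costs, known positive slopes, and uncertain offsets. First, for any number of commodities and finitely many states, every signaling scheme can be replaced by full information revelation together with random, commodity-specific road closures. The replacement preserves the expected load of every edge and the expected cost of every commodity. Hence, for every prior with finite mean, withholding information gains at most what such closures gain in the realized states, that is, the expected loss from Braess's paradox. This turns the known optimality of full information on series-parallel networks into a bound for all networks. Second, for a single commodity, the bound is attained on every network if delays are severe: roughly, if the mean residual offset of each edge is at least the largest congestion delay of a path. An optimal scheme then announces a best subnetwork for the realized state and nothing else, and it does not depend on the prior. For a single commodity, severe delays, and bounded treewidth, we obtain a fully polynomial-time approximation scheme, regardless of the number of states.
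\end{abstract}

\section{Introduction}

Offering more to selfish drivers can make all of them worse off. A new road may increase everybody's travel time \citep{Braess68}, and so may better information about the existing roads \citep{Arnott91}. Each effect suggests a remedy. A road authority can close the harmful roads, and a mobility service can keep some of its knowledge to itself.

The second remedy is studied as a problem of Bayesian persuasion. Travel times depend on a random state. A principal observes the state and broadcasts a signal according to a rule announced in advance. The agents update their beliefs and settle into a Wardrop equilibrium, whose expected cost the principal wants to minimize. In the basic model, edge $e$ has cost $a_e x+b_e$, where the slope $a_e$ is known and the offset $b_e$ is random.

The worst case of this problem is well understood. Revealing the state is a $4/3$-approximation, and any better constant factor is NP-hard to achieve \citep{BCKS16}. At the other extreme, \citet{GHKK22} proved that revealing the state is always optimal on a single-commodity network if and only if the network is series-parallel. Much less is known about a given instance between these extremes. Road networks are not series-parallel. Yet full information was optimal in almost all experiments of \citeauthor{GHKK22}, including many in which the equilibrium cost was not concave in the belief, so that their proof could not apply.

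This leaves two questions. Which property of an instance makes it worthwhile to withhold information? And when it is worthwhile, what should the principal announce? There is a hint in the fact that series-parallel networks are also the ones that are immune to Braess's paradox \citep{Milchtaich06}. We show that the link between the two remedies holds instance by instance, and that it is quantitative.

\subsection{Our Contribution}

Unless stated otherwise, costs are affine with known positive slopes and random non-negative offsets of finite mean, and signals are public. Let $C(b)$ be the equilibrium cost for the offset vector $b$. Let $C^*(b)$ be the least equilibrium cost that can be reached by closing edges, where an edge may be closed for some commodities and remain open for others.

Our first result is an exact simulation (Theorem~\ref{thm:simulation}). Take any signaling scheme for finitely many states in any multi-commodity network. The principal can instead reveal the state and close a random set of edges for each commodity, such that all expected edge loads and the expected cost of each commodity stay the same. The closures can be sampled in expected polynomial time. It follows that $C^*$ is concave on every network, although $C$ need not be. The cost $\OPT$ of optimal signaling therefore satisfies
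\begin{equation}\label{eq:main}
 \Ex[C^*(b)]\;\le\;\OPT\;\le\;\Ex[C(b)],
\end{equation}
where the right-hand side is the cost of full information (Theorem~\ref{thm:bound}). In particular, full information is optimal whenever no state exhibits Braess's paradox, whatever happens at mixed beliefs. Moreover, a principal who can impose such closures never gains from withholding information.

The remaining results concern a single commodity. We express $C^*$ as a minimum of affine functions, one for each subnetwork in which the electrical flow follows the edge directions (Theorem~\ref{thm:formula}). We then prove a converse of \eqref{eq:main}: any occurrence of Braess's paradox can be exploited almost completely by a signal, after adding one rare state. So, for given slopes and demand, full information is optimal for all priors if and only if no offsets produce the paradox (Theorem~\ref{thm:converse}).

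Our second main result solves the signaling problem on all single-commodity networks for priors with \emph{severe delays} (Theorem~\ref{thm:optimal}). Roughly, this means that an edge known to be delayed by at least $\tau$ is expected to be delayed by at least $\tau+D$. Here $D$ is the largest congestion delay that the whole demand can cause on one path. For such priors the lower bound in \eqref{eq:main} is attained by a deterministic scheme that sends one bit per edge: it announces a best subnetwork for the realized state. No edge has to be closed, and the scheme makes no use of the prior. The condition allows for arbitrarily correlated base delays plus rare but long independent incidents. It is only imposed on edges that some undirected source--sink path traverses backwards, so it is void on series-parallel networks. Elsewhere it is a real restriction, and the theorem fails if $D$ is replaced by $cD$ for a constant $c<3/7$.

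Finding a best subnetwork is NP-hard in general \citep{Roughgarden06}. For severe delays and treewidth $k$, we compute the signal of a $(1+\epsilon)$-optimal scheme with $(|E|/\epsilon)^{O(k)}$ arithmetic operations (Theorem~\ref{thm:fptas}). The algorithm reads only the realized state, so the number of states may be exponential or infinite.

\subsection{Related Work}

\paragraph{Signaling in Congestion Games.}
The persuasion framework is due to \citet{AM95} and \citet{KG11}. \citet{BCKS16} derive their hardness result from a toll problem. The idea that unlikely states with large offsets can act as tolls comes from their work, and it underlies Theorems~\ref{thm:converse} and~\ref{thm:optimal}. Theorem~\ref{thm:simulation} goes in the opposite direction. \citet{BCKS16} and, for general games, \citet{NX21} bound the ratio between full information and optimal signaling by the price of anarchy. In our model, \eqref{eq:main} replaces the price of anarchy by the ratio $C/C^*$. This ratio is never larger, and it equals one for a single commodity on parallel edges, where the price of anarchy can approach $4/3$.

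The closest work is that of \citet{GHKK22}. They show that on series-parallel networks $C$ itself is a minimum of affine functions, one for each support. For other networks, they compute optimal schemes by a linear program whose size grows with the numbers of states and supports. \citet{GHKK24} obtain analogous results for unknown demand. \citet{Acemoglu18} study an informational Braess paradox in which agents are unaware of some edges; there, missing information is a closure by definition. Private signals can be more powerful than public ones \citep{Das17,CAC23}, and our bounds do not apply to them.

\paragraph{Braess's Paradox and Network Design.}
\citet{Roughgarden06} shows that the best subnetwork is NP-hard to approximate within any constant below $4/3$ for affine costs. \citet{FKS12} give algorithms for special cases. \citet{CDR06} prove that, for a single commodity and affine costs, tolls that count towards the cost achieve no more than closures. Theorem~\ref{thm:formula} implies their result, and its proof follows their approach of changing tolls until an edge drops out. Lemma~\ref{lem:reversible} is an edge-wise form of the theorem of \citet{Milchtaich06}. The electrical description of equilibria with a fixed support is standard \citep[see, e.g.,][]{KW22,CCOP21}.

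\paragraph{Techniques.}
The random walk behind Theorem~\ref{thm:simulation} freezes coordinates when they reach a boundary, like the rounding procedures of discrepancy theory \citep[e.g.,][]{BDGL18}. Our approximation scheme discretizes flows as in \citet{BLS14}. It optimizes exactly over a fixed range of solutions, an idea from mechanism design \citep{NR07}.

\section{Model and Preliminaries}\label{sec:model}

Let $G=(V,E)$ be a directed graph, possibly with parallel edges, and let $R$ be a finite set of commodities. Commodity $i$ has a source $s_i$, a sink $t_i\ne s_i$, and a demand $d_i>0$. Edge $e$ has cost $a_ex+b_e$ at load $x$. The slopes $a_e>0$ are fixed, and the vector $b\in\R^E_{\ge0}$ is the \emph{state}. All paths are simple. For $P\subseteq E$, we write $b(P)=\sum_{e\in P}b_e$, define $a(P)$ likewise, and let $\chi_P$ be the indicator vector.

For $\pi\in\R^V$ and $e=(v,w)$, let $\Delta_e\pi=\pi_w-\pi_v$. A \emph{signed} flow satisfies flow conservation but may have negative entries, and a \emph{circulation} is a signed flow of value zero. Every signed $s$--$t$ flow $y$ of value $\gamma$ satisfies
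\begin{equation}\label{eq:sum}
 \sum_{e}y_e\,\Delta_e\pi=\gamma\,(\pi_t-\pi_s).
\end{equation}
Conversely, a vector that is orthogonal to all circulations on $H\subseteq E$ agrees on $H$ with $\Delta\pi$ for some $\pi$.

\paragraph{Equilibria and closures.}
A \emph{flow} $z=(z_{i,e})$ consists of a non-negative $s_i$--$t_i$ flow $z_i$ of value $d_i$ for each $i\in R$. Its loads are $x_e=\sum_i z_{i,e}$. A \emph{subnetwork} is a tuple $H=(H_i)_{i\in R}$ in which $H_i\subseteq E$ contains an $s_i$--$t_i$ path. The edges outside $H_i$ are \emph{closed} for commodity $i$. The support of $z$ is the subnetwork $(\supp z_i)_{i\in R}$. A flow $z$ with support contained in $H$ is a \emph{Wardrop equilibrium in $H$ for $b$} if there are potentials $\pi_i\in\R^V$ such that
\begin{equation}\label{eq:wardrop}
 \Delta_e\pi_i\le a_ex_e+b_e\quad\text{for all } i\in R,\ e\in H_i,\qquad\text{with equality if } z_{i,e}>0 .
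\end{equation}
These are the optimality conditions for minimizing $\sum_e(a_ex_e^2/2+b_ex_e)$. Hence an equilibrium exists, and its loads are unique and continuous in $b$ \citep[cf.][]{BMW56}. Every agent of commodity $i$ pays $\lambda_i=\pi_{i,t_i}-\pi_{i,s_i}$, the cost of a cheapest path in $H_i$. The total cost is $C_H(b)=\sum_id_i\lambda_i$. We write $C(b)$ if no edge is closed, and we set
\[
 C^*(b)=\min_H C_H(b),\qquad \beta(b)=C(b)-C^*(b).
\]
A minimizer $H$ is a \emph{best subnetwork}, $\beta(b)$ is the \emph{Braess gap}, and $b$ is \emph{paradox-free} if $\beta(b)=0$.

Call a flow \emph{balanced for $b$} if it is an equilibrium in its own support. This asks only for the equalities in \eqref{eq:wardrop}. An equilibrium in any subnetwork is balanced, with the same costs $\lambda_i$. In a balanced flow, $\pi_i$ increases strictly along each edge of $\supp z_i$, so this set is acyclic.

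\paragraph{Signals.}
The state $b$ is drawn from a commonly known prior with finite mean. A \emph{signaling scheme} is a random variable $\sigma$ whose joint distribution with $b$ is chosen and announced by the principal. All agents see $\sigma$. Costs are linear in the offsets, so the agents play the equilibrium for $\Ex[b\mid\sigma]$, and the scheme has cost $\Ex[C(\Ex[b\mid\sigma])]$. Let $\OPT$ be the infimum of this cost over all schemes. \emph{Full information revelation} is the scheme $\sigma=b$, with cost $\FI=\Ex[C(b)]$. For finitely many states, this is the model of \citet{GHKK22}.

A \emph{policy} is a signaling scheme together with a subnetwork $H_\sigma$ for each signal. The agents play the equilibrium in $H_\sigma$ for $\Ex[b\mid\sigma]$. Thus a signaling scheme is a policy that never closes an edge. A policy is \emph{transparent} if its signal determines the state.

\begin{example}\label{ex:bridge}
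A single commodity sends demand $2$ from $s$ to $t$. The edges $(s,v)$ and $(w,t)$ cost $3x$, the edges $(v,t)$ and $(s,w)$ cost $x+p$, and the bridge $(v,w)$ costs $x+q$. By symmetry, the two outer paths carry equal flow in equilibrium. If the bridge carries $y\in[0,2]$, each outer path costs $4+y+p$, and the path over the bridge costs $6+4y+q$. Solving for $y$ and checking the few proper subnetworks gives
\[
 \frac{C}{2}=\min\Bigl\{4+p+\frac{(p-q-2)^+}{3},\;14+q\Bigr\},\qquad \frac{C^*}{2}=\min\{4+p,\;14+q\}.
\]
The function $C$ has a convex kink at $p=q+2$, where the bridge comes into use. The function $C^*$ is concave. \hfill$\blacksquare$
\end{example}

\section{Replacing Signals by Closures}\label{sec:simulation}

In this section the number of commodities is arbitrary. The plan is to reveal the state gradually, and to close an edge for a commodity as soon as that commodity stops using it. The equilibrium then moves linearly with the belief in every step, so loads and costs become martingales. The first lemma provides the direction of movement.

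\begin{lemma}\label{lem:direction}
Let $z$ be balanced for $b$, with support $H$ and costs $\lambda_i$, and let $\delta\in\R^E$. There are circulations $u_i$ on $H_i$ and potentials $\rho_i$ such that
\begin{equation}\label{eq:direction}
 a_e\sum_{j\in R}u_{j,e}+\delta_e=\Delta_e\rho_i\qquad\text{for all } i\in R,\ e\in H_i .
\end{equation}
For every $\eta\in\R$ with $z+\eta u\ge0$ and $b+\eta\delta\ge0$, the flow $z+\eta u$ is balanced for $b+\eta\delta$, with costs $\lambda_i+\eta(\rho_{i,t_i}-\rho_{i,s_i})$.
\end{lemma}

\begin{proof}
Minimize $\sum_e\bigl(a_e\sum_ju_{j,e}+\delta_e\bigr)^2/a_e$ over the linear space of all tuples $(u_i)$ in which $u_i$ is a circulation on $H_i$. This least-squares problem has a solution. At a solution, the vector on the left of \eqref{eq:direction} is orthogonal to all circulations on $H_i$, for each $i$. This gives $\rho_i$.

Let $\pi_i$ be the potentials of $z$. Then $\pi_i+\eta\rho_i$ satisfies \eqref{eq:wardrop} with equality on all of $H_i$ for the flow $z+\eta u$ and the offsets $b+\eta\delta$. The support of $z+\eta u$ is contained in $H$, so this flow is balanced and has the stated costs.
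\end{proof}

\begin{theorem}\label{thm:simulation}
For every policy with finitely many states and signals, there is a transparent policy with the same expected load on every edge and the same expected cost for every commodity. If the instance and the policy are given explicitly by rational numbers, the subnetwork for a realized state can be sampled in expected polynomial time.
\end{theorem}

\begin{proof}
Let $b^\theta$, $\theta\in\Theta$, be the states, and let $\mu^*$ be the prior. For a distribution $\mu$ on $\Theta$, put $b^\mu=\sum_\theta\mu_\theta b^\theta$. We define a random walk on triples $(\mu,z,\lambda)$ in which $z$ is balanced for $b^\mu$ with cost vector $\lambda=(\lambda_i)_{i\in R}$.

To start, draw a signal $\sigma$ of the given policy. Let $\mu$ be its posterior, and let $z$ be an equilibrium in $H_\sigma$ for $b^\mu$. At this point $\Ex[\mu]=\mu^*$, and $\Ex[z]$ and $\Ex[\lambda]$ give the expected loads and costs of the policy.

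Suppose that $\mu$ is positive on two distinct states $\theta$ and $\theta'$. Apply Lemma~\ref{lem:direction} with $\delta=b^\theta-b^{\theta'}$, and consider the line
\[
 \mu(\eta)=\mu+\eta(\chi_{\{\theta\}}-\chi_{\{\theta'\}}),\qquad z(\eta)=z+\eta u,\qquad \lambda_i(\eta)=\lambda_i+\eta(\rho_{i,t_i}-\rho_{i,s_i}).
\]
The values of $\eta$ with $\mu(\eta)\ge0$ and $z(\eta)\ge0$ form a compact interval $[\eta^-,\eta^+]$. Only positive coordinates of $\mu$ and $z$ vary, so $\eta^-<0<\eta^+$. By Lemma~\ref{lem:direction}, both endpoints are valid triples. Move to $\eta^+$ with probability $-\eta^-/(\eta^+-\eta^-)$, and to $\eta^-$ otherwise. This step has mean zero. It turns at least one positive coordinate of $(\mu,z)$ into zero, and zero coordinates stay zero.

After at most $|\Theta|+|R||E|$ steps, the walk stops at a triple $(\hat\mu,\hat z,\hat\lambda)$ in which $\hat\mu$ is concentrated on one state $\hat\theta$. The final triple has the same expectation as the initial one. In particular, $\hat\theta$ has distribution $\mu^*$.

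The new policy acts as follows in state $\theta$. It draws $\hat z$ conditionally on $\hat\theta=\theta$, announces $\theta$, and restricts the agents to the support of $\hat z$. As $\hat z$ is balanced for $b^\theta$, the resulting equilibrium has the loads of $\hat z$ and the costs $\hat\lambda$. Averaging over $\theta$ recovers the expected loads and costs of the given policy. The running time is analyzed in Appendix~\ref{app:sampling}.
\end{proof}

\begin{example}
In Example~\ref{ex:bridge}, let $p=8$. Let $q=0$ with probability $3/4$ and $q=12$ otherwise. Without information, the agents expect $q=3$, send one unit over the bridge, and pay $13$ each. With full information they pay $13.5$ on average. The walk first moves the expectation of $q$ to $0$ or to $6$, with equal probability. At $6$ the bridge falls idle and is closed, and the next step reveals the state. The resulting policy closes the bridge always if $q=12$, and with probability $1/3$ if $q=0$. The expected cost per agent is again $13$, and the expected load of the bridge is again $1$. \hfill$\blacksquare$
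\end{example}

We can now bound the benefit of signaling for arbitrary priors.

\begin{theorem}\label{thm:bound}
In every multi-commodity network, $C^*$ is concave on $\R^E_{\ge0}$. For every prior with finite mean, the least cost of a policy is $\Ex[C^*(b)]$. It is attained by revealing the state and imposing a best subnetwork. Consequently,
\[
 \OPT\ge\Ex[C^*(b)]\qquad\text{and}\qquad \FI-\OPT\le\Ex[\beta(b)].
\]
In particular, full information revelation is an optimal signaling scheme if almost every state is paradox-free.
\end{theorem}

\begin{proof}
Let $\bar b=\alpha b^1+(1-\alpha)b^2$ with $0<\alpha<1$, and consider the prior with weights $\alpha$ and $1-\alpha$ on $b^1$ and $b^2$. The policy that reveals nothing and imposes a best subnetwork for $\bar b$ costs $C^*(\bar b)$. By Theorem~\ref{thm:simulation}, some transparent policy has the same cost. Every transparent policy costs at least $\alpha C^*(b^1)+(1-\alpha)C^*(b^2)$. So $C^*$ is concave.

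The function $C^*$ is also continuous and non-negative. For any prior and any policy, Jensen's inequality gives
\[
 C_{H_\sigma}(\Ex[b\mid\sigma])\ \ge\ C^*(\Ex[b\mid\sigma])\ \ge\ \Ex[C^*(b)\mid\sigma].
\]
Taking expectations yields the remaining claims.
\end{proof}

The criterion inspects only the states themselves. In Example~\ref{ex:bridge} with $q=0$, the states $p=0$ and $p=10$ are paradox-free. So full information is optimal for every prior on these two states, even though $C$ is not concave between them. This is the combination that \citet{GHKK22} observed in their experiments.

\section{Single-Commodity Networks}\label{sec:single}

From now on there is one commodity, with source $s$, sink $t$, and demand $d$. Subnetworks are edge sets, and flows coincide with their loads. We use the costs per agent $\lambda_H=C_H/d$, $\lambda=C/d$, and $\lambda^*=C^*/d$.

\subsection{The Cost of the Best Subnetwork}

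We first make the concave function $\lambda^*$ explicit. The following objects give affine upper bounds on it.

\begin{definition}
A \emph{design} is a pair $(f,r)$, where $f$ is a non-negative $s$--$t$ flow of value one and $r=\phi_t-\phi_s$ for some $\phi\in\R^V$ with $\Delta_e\phi\ge a_ef_e$ for all $e\in\supp f$. Its \emph{value} in state $b$ is $\val_{f,r}(b)=f\cdot b+dr$.
\end{definition}

\begin{lemma}\label{lem:design}
If $(f,r)$ is a design and $H=\supp f$, then $\lambda_H(b)\le\val_{f,r}(b)$ for all $b\ge0$.
\end{lemma}

\begin{proof}
Let $x$ be the equilibrium in $H$, with potentials $\pi$. By \eqref{eq:sum} and \eqref{eq:wardrop},
\[
 \lambda_H(b)=\sum_{e\in H}f_e\Delta_e\pi\le\sum_{e\in H}f_e(a_ex_e+b_e)\le f\cdot b+\sum_{e\in H}x_e\Delta_e\phi=f\cdot b+dr. \qedhere
\]
\end{proof}

Let $H$ be a subnetwork whose edges form a connected undirected graph. Its \emph{electrical flow} $f^H$ is the unique signed $s$--$t$ flow of value one on $H$ such that $a_ef^H_e=\Delta_e\phi$ on $H$ for some $\phi$. Its \emph{effective resistance} is $r_H=\phi_t-\phi_s$. We call $H$ \emph{forward} if $f^H_e>0$ for all $e\in H$. In that case $(f^H,r_H)$ is a design. Whether $H$ is forward does not depend on the offsets or the demand. Every $s$--$t$ path $P$ is forward, with design $(\chi_P,a(P))$.

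\begin{lemma}\label{lem:forward}
If $x$ is balanced for $b\ge0$ with cost $\ell$ per agent, then some forward subnetwork $F\subseteq\supp x$ satisfies $f^F\cdot b+dr_F\le\ell$.
\end{lemma}

\begin{proof}
We use induction on the size of $H=\supp x$, for all $b$ simultaneously. The set $H$ is an acyclic union of $s$--$t$ paths. Let $f=f^H$, with potentials $\phi$, and let $\pi$ be the potentials of $x$. By \eqref{eq:sum},
\[
 \ell=\sum_{e\in H}f_e\Delta_e\pi=\sum_{e\in H}f_e(a_ex_e+b_e)=f\cdot b+\sum_{e\in H}x_e\Delta_e\phi=f\cdot b+dr_H .
\]
If $H$ is forward, we are done. Otherwise, pick $e^*\in H$ with $f_{e^*}\le0$. Apply Lemma~\ref{lem:direction} with $\delta=\chi_{\{e^*\}}$ to obtain $u$ and $\rho$. Since $u$ is a circulation,
\[
 \rho_t-\rho_s=\sum_{e\in H}f_e(a_eu_e+\delta_e)=\sum_{e\in H}u_e\Delta_e\phi+f_{e^*}=f_{e^*}\le0 .
\]
If $u$ were zero, we would have $d(\rho_t-\rho_s)=\sum_ex_e\delta_e=x_{e^*}>0$. So $u$ is a non-zero circulation on an acyclic graph, and it has a negative entry.

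Let $\eta>0$ be maximal with $x+\eta u\ge0$. This flow has a smaller support than $x$, and it is balanced for $b+\eta\delta$ with cost $\ell+\eta f_{e^*}\le\ell$. By induction, some forward $F\subseteq H$ has $f^F\cdot(b+\eta\delta)+dr_F\le\ell$. As $f^F\ge0$, this $F$ also satisfies the claim for $b$.
\end{proof}

\begin{theorem}\label{thm:formula}
For a single commodity and every $b\ge0$,
\[
 \lambda^*(b)=\min\bigl\{f^F\cdot b+dr_F: F\text{ is forward}\bigr\},
\]
and every minimizer is a best subnetwork. In particular, $\lambda^*$ is non-decreasing in every offset.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:design} gives $\lambda^*(b)\le\lambda_F(b)\le f^F\cdot b+dr_F$ for every forward $F$. Lemma~\ref{lem:forward}, applied to the equilibrium in a best subnetwork, provides an $F$ for which equality holds.
\end{proof}

\subsection{Full Information Revelation}

The next result shows that the Braess gap in Theorem~\ref{thm:bound} is the right quantity for every network and every state.

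\begin{theorem}\label{thm:converse}
Fix a single-commodity network with its slopes and demand. For every state $b^0$ and every $\epsilon\in(0,1)$, there is a paradox-free state $b^1$ such that the prior with weights $1-\epsilon$ on $b^0$ and $\epsilon$ on $b^1$ has
\[
 \FI-\OPT=(1-\epsilon)\,\beta(b^0).
\]
Hence full information revelation is optimal for all priors if and only if all states $b\ge0$ are paradox-free.
\end{theorem}

\begin{proof}
Let $H$ be a best subnetwork for $b^0$, let $M=\lambda^*(b^0)$, and set $b^1=b^0+(M/\epsilon)\chi_{E\setminus H}$. Both at $b^1$ and at the prior mean, every path that leaves $H$ costs at least $M$. So in both cases the equilibrium in $H$ is an equilibrium in $G$, with cost $C^*(b^0)$. Monotonicity gives $C^*(b^1)\ge C^*(b^0)=C(b^1)$. Thus $b^1$ is paradox-free and $\Ex[C^*(b)]=C^*(b^0)$. Revealing nothing attains this lower bound, so $\OPT=C^*(b^0)$. Finally, $\FI=(1-\epsilon)C(b^0)+\epsilon C^*(b^0)$. The last claim follows together with Theorem~\ref{thm:bound}.
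\end{proof}

Only some edges can cause the paradox. Call an edge \emph{reversible} if some $s$--$t$ path in the underlying undirected graph traverses it against its direction.

\begin{lemma}\label{lem:reversible}
Let $H\subseteq H'$ be subnetworks such that no edge of $H'\setminus H$ is reversible. Then $\lambda_{H'}(b)\le\lambda_H(b)$ for all $b\ge0$.
\end{lemma}

\begin{proof}
Let $x$ and $x'$ be the equilibria in $H$ and $H'$, with potentials $\pi$ and $\pi'$ that vanish at $s$. Put $\psi=\pi'-\pi$. From \eqref{eq:wardrop} we obtain two implications:
\begin{enumerate}
\item[(a)] if $x_e>0$ and $x'_e\le x_e$, then $\Delta_e\psi\le0$;
\item[(b)] if $e\in H$ and $x'_e>x_e$, then $\Delta_e\psi>0$.
\end{enumerate}
Suppose that $\psi_t>0$. In the underlying undirected graph, let $U$ be the component of $s$ in the subgraph induced by $\{v:\psi_v\le0\}$. Let $W$ be the component of $t$ after deleting $U$. An edge with exactly one end in $W$ has its other end in $U$, and $\psi$ is positive at its end in $W$.

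By (a), every edge entering $W$ has $x_e=0$ or $x'_e>x_e$, and at least one of them has $x_e>0$. Since $x'-x$ is a circulation, some edge $e$ leaving $W$ has $x'_e>x_e$. This edge lies in $H'$ and has $\Delta_e\psi<0$, so $e\notin H$ by (b). Now go from $s$ to the head of $e$ inside $U$, traverse $e$ backwards, and go on to $t$ inside $W$. This path shows that $e$ is reversible, a contradiction.
\end{proof}

A series-parallel network has no reversible edges, by induction over its composition. So all its states are paradox-free, and Theorem~\ref{thm:bound} recovers the optimality of full information proved by \citet{GHKK22}.

\section{Computing Optimal Signaling Schemes}\label{sec:optimal}

We return to a principal who cannot close edges. Suppose that the principal announces a best subnetwork anyway. An agent who hears that an edge was left out learns that its offset lies above some threshold. If offsets tend to overshoot thresholds by a wide margin, the agent avoids the edge voluntarily.

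\subsection{Priors with Severe Delays}

We measure the required margin by
\[
 D=d\cdot\max\{a(P):P\text{ is an $s$--$t$ path}\}.
\]
For an edge $e$, let $\Lambda_e(b)$ be the minimum of $b(Q)+d\,a(Q)$ over all $s$--$t$ paths $Q$ that avoid $e$, or $\infty$ if there is no such path. This is the cost per agent of sending everybody along the best detour. It depends only on the vector $b_{-e}$ of the other offsets.

\begin{definition}\label{def:severe}
A prior has \emph{severe delays} if for every reversible edge $e$, almost surely,
\begin{equation}\label{eq:severe}
 \Ex\bigl[(b_e-\tau)^+\mid b_{-e}\bigr]\ \ge\ D\cdot\Pr[b_e\ge\tau\mid b_{-e}]\qquad\text{for all } 0\le\tau<\Lambda_e(b).
\end{equation}
\end{definition}

\begin{example}
On a series-parallel network, every prior has severe delays. Here are two further classes.

(i) Let $b=b^0+\xi$, where $b^0\ge0$ is any random vector with finite mean, and the incidents $\xi_e\ge0$ are independent of each other and of $b^0$. Suppose that $\Ex[(\xi_e-\tau)^+]\ge D\Pr[\xi_e\ge\tau]$ for all $\tau\ge0$ and all reversible $e$. This inequality is preserved by non-negative shifts and by mixtures, so \eqref{eq:severe} holds. For instance, $\xi_e$ may be exponential with mean $D/\epsilon$ with probability $\epsilon\in(0,1]$, and zero otherwise.

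(ii) Let the offsets be independent, and let $Q$ be an $s$--$t$ path without reversible edges, such as a direct edge. Suppose that $b(Q)+d\,a(Q)\le\Lambda$ almost surely, and that $\Ex[(b_e-\Lambda)^+]\ge D$ for all reversible $e$. Then $\Lambda_e(b)\le\Lambda$, and \eqref{eq:severe} holds. This class includes priors with finitely many states. \hfill$\blacksquare$
\end{example}

We analyze a family of schemes that contains both the exact and the approximate one. A \emph{menu} is a finite, totally ordered set $\mathcal M$ of designs that includes $(\chi_P,a(P))$ for every $s$--$t$ path $P$. In state $b$, the \emph{scheme of $\mathcal M$} announces the first design of minimum value.

\begin{lemma}\label{lem:menu}
For a prior with severe delays, the scheme of a menu $\mathcal M$ costs at most $d\cdot\Ex\bigl[\min_{(f,r)\in\mathcal M}\val_{f,r}(b)\bigr]$.
\end{lemma}

\begin{proof}
Fix a design $(f,r)$ that is announced with positive probability. Let $K\subseteq\R^E_{\ge0}$ be the set of all vectors for which it is the first minimizer. Write $\val=\val_{f,r}$, $H=\supp f$, and $\bar b=\Ex[b\mid b\in K]$. Since $\val$ is affine, it suffices to show $\lambda(\bar b)\le\val(\bar b)$.

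Let $H'$ consist of $H$ and all edges that are not reversible. Lemmas~\ref{lem:reversible} and~\ref{lem:design} give
\[
 \lambda_{H'}(\bar b)\le\lambda_H(\bar b)\le\val(\bar b).
\]
We claim that $\bar b(P)\ge\val(\bar b)$ for every $s$--$t$ path $P\not\subseteq H'$. Then no agent gains by leaving $H'$. So the equilibrium in $H'$ is an equilibrium in $G$, and the lemma follows.

To prove the claim, choose $e\in P\setminus H'$. This edge is reversible, and $f_e=0$. Define the affine function $T(b)=b(P)-\val(b)$. We have to show $\Ex[T(b)\mathbf 1_K(b)]\ge0$, and we do so conditionally on $b_{-e}$.

Raising $b_e$ does not change the value of $(f,r)$ and does not lower the value of any other design. So for fixed $b_{-e}$, the set of all $b_e$ with $b\in K$ is either empty or a ray $(\tau,\infty)$ or $[\tau,\infty)$, where $\tau\ge0$. The empty case contributes nothing. For a ray, we distinguish two cases.

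Suppose that $\tau\ge\Lambda_e(b)$. The menu contains the design of the best detour, so $\val(b)\le\Lambda_e(b)$ on the ray. Hence $T(b)\ge b_e-\Lambda_e(b)\ge0$ on the ray.

Suppose that $\tau<\Lambda_e(b)$. The menu contains the design of $P$, so $T(b)\ge-d\,a(P)\ge-D$ on the ray. By continuity, this also holds at $b_e=\tau$. As $T$ has slope one in $b_e$, we get $T(b)\ge(b_e-\tau)-D$ on the ray. By \eqref{eq:severe},
\[
 \Ex[T(b)\mathbf 1_K(b)\mid b_{-e}]\ \ge\ \Ex[(b_e-\tau)^+\mid b_{-e}]-D\Pr[b_e\ge\tau\mid b_{-e}]\ \ge\ 0 . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:optimal}
Consider a single-commodity network, and fix an order of its forward subnetworks. Let $\sigma^*$ be the scheme that announces, in state $b$, the first forward subnetwork $F$ that minimizes $f^F\cdot b+dr_F$. For every prior with finite mean and severe delays, $\sigma^*$ is an optimal signaling scheme, and
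\[
 \OPT=\Ex[C^*(b)],\qquad \FI-\OPT=\Ex[\beta(b)].
\]
\end{theorem}

\begin{proof}
The designs $(f^F,r_F)$ form a menu, and announcing $F$ is equivalent to announcing its design. By Lemma~\ref{lem:menu} and Theorem~\ref{thm:formula}, the scheme $\sigma^*$ costs at most $\Ex[C^*(b)]$. By Theorem~\ref{thm:bound}, no scheme costs less.
\end{proof}

A margin of the order of $D$ cannot be avoided.

\begin{example}
In Example~\ref{ex:bridge}, only the bridge is reversible, and $D=14$. Let $p=8$, and let $q$ be exponential with mean $\gamma$. Then \eqref{eq:severe} holds with $\gamma$ in place of $D$. The cost per agent is $12+(6-q)^+/3$, which is convex in $q$. So revealing nothing is optimal, and $\OPT/2=12+(6-\gamma)^+/3$. On the other hand, $\lambda^*=12$ in every state. Hence the conclusion of Theorem~\ref{thm:optimal} fails for all $\gamma<6=3D/7$. \hfill$\blacksquare$
\end{example}

\subsection{Networks of Bounded Treewidth}

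The proof of Lemma~\ref{lem:menu} does not apply to an arbitrary approximation algorithm for the best subnetwork. It needs the announcement to stay the same when an omitted edge becomes slower. We therefore optimize exactly over a smaller menu that does not depend on $b$. This is possible because the offsets enter only the value of a design and not its feasibility.

\begin{theorem}\label{thm:fptas}
Consider a connected single-commodity network with a tree decomposition of width $k$, and let $\epsilon\in(0,1]$. There is a deterministic signaling scheme that costs at most $(1+\epsilon)\OPT$ for every prior with finite mean and severe delays. Its signal can be computed from the realized state with $(|E|/\epsilon)^{O(k)}$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
Let $n=|V|$, $m=|E|$, $\gamma=\epsilon/3$, $N=\lceil m/\gamma\rceil$, and $L=\lceil2n^2/\gamma\rceil$. A \emph{scale} is a number $\kappa=\gamma a_ej/(nN)$ with $e\in E$ and $j\in\{1,\dots,N\}$. Let $\mathcal M$ consist of the designs of all paths, and of all designs $(f,\phi_t)$ such that $f\in\{0,1/N,\dots,1\}^E$ and the potentials satisfy $\phi_s=0$ and $\phi\in\{0,\kappa,\dots,L\kappa\}^V$ for some scale $\kappa$. Order $\mathcal M$ lexicographically.

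Fix $b$, and let $F$ attain the minimum in Theorem~\ref{thm:formula}. Decompose $f^F$ into at most $m$ paths. Multiply each path weight by $1+\gamma$, and round it down to a multiple of $1/N$. The total weight is at least $1+\gamma-m/N\ge1$. Remove multiples of $1/N$ until it equals one. This gives a flow $f\le(1+\gamma)f^F$ of value one with entries in $\{0,1/N,\dots,1\}$.

With respect to the lengths $a_ef_e$, every $s$--$t$ path in $\supp f$ has length at most $(1+\gamma)r_F$. In particular, $h=\max_ea_ef_e\le(1+\gamma)r_F$. The number $\kappa=\gamma h/n$ is a scale. Round the lengths up to multiples of $\kappa$. Let $\phi_v$ be the largest rounded length of an $s$--$v$ path in the acyclic set $\supp f$, or zero if there is no such path. Then $\Delta_e\phi\ge a_ef_e$ on $\supp f$, and $\phi_v\le n(h+\kappa)\le L\kappa$. So $(f,\phi_t)\in\mathcal M$. Moreover,
\[
 \phi_t\le(1+\gamma)r_F+n\kappa\le(1+\gamma)^2r_F .
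\]
The value of this design is at most $(1+\gamma)^2\lambda^*(b)\le(1+\epsilon)\lambda^*(b)$. By Lemma~\ref{lem:menu} and Theorem~\ref{thm:bound}, the scheme of $\mathcal M$ costs at most $(1+\epsilon)\OPT$. Appendix~\ref{app:dp} computes its signal by dynamic programming.
\end{proof}

\section{Discussion}\label{sec:discussion}

For affine costs with uncertain offsets, public signals can recover at most the loss caused by Braess's paradox. For a single commodity and severe delays, they recover all of it. For a single commodity, the first statement extends to a somewhat larger class of costs. The proof is in Appendix~\ref{app:concave}.

\begin{proposition}\label{prop:concave}
Consider a single commodity with costs $\alpha g_e(x)+b_e$. Let each $g_e:\R_{\ge0}\to\R_{\ge0}$ be fixed, concave, and differentiable with $g'_e>0$, and let the state be $(\alpha,b)$ with $\alpha>0$ and $b\ge0$. Then $C^*$ is concave in $(\alpha,b)$, and $\OPT\ge\Ex[C^*(\alpha,b)]$ for every prior with finite mean.
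\end{proposition}

This covers the unknown-demand model of \citet{GHKK24}, in which a state with demand $d_\theta$ acts like the cost functions $d_\theta^2a_ex+d_\theta b_e$.

The examples of \citet{GHKK22} show where the connection ends. With quadratic costs, or with slopes that vary separately for each edge, withholding information can help on two parallel edges, where closures are useless. Their two-commodity example, in which one edge has constant cost, illustrates why we let closures depend on the commodity. Withholding information lowers its cost from $1$ to $7/8$. Closing an edge for everybody does not help, whereas barring one commodity from one edge gives exactly $7/8$.

Two questions remain open. For several commodities, a public signal cannot address one commodity alone, and we do not know a counterpart of Theorem~\ref{thm:optimal}. For a single commodity with milder delays, it would be interesting to determine how much of the Braess gap can be recovered, in terms of the tails of the prior.

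\appendix

\section{Deferred Proofs}

\subsection{Sampling the Closures in Theorem~\ref{thm:simulation}}\label{app:sampling}

The belief is a martingale that ends in a point mass. So, given the history of the walk, the event $\hat\theta=\theta$ has probability $\mu_\theta$. By Bayes' rule, the walk conditioned on this event can be generated as follows. Draw $\sigma$ as the given policy does in state $\theta$. Then multiply the probability of each step from belief $\mu$ to belief $\mu'$ by $\mu'_\theta/\mu_\theta$. Only $(\mu,z)$ has to be stored.

It remains to bound the size of the numbers. The initial flow solves a convex quadratic program, so a rational solution can be found in polynomial time \citep{KTK80}. In each step, $u$ solves the normal equations of the least-squares problem in Lemma~\ref{lem:direction}. These depend only on the instance, the current support, and the two chosen states. Hence the direction of the step is a multiple of an integer vector $g$ whose size is polynomial in the size of the instance.

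A step takes $y=(\mu,z)$ to $y-(y_j/g_j)g$ for some coordinate $j$. It therefore multiplies a common denominator of $y$ by $|g_j|$. There are polynomially many steps, and all coordinates are bounded by $\max\{1,\max_id_i\}$ because the flows are acyclic. So all numbers have polynomial size. Each rational transition probability can be sampled from fair coins in expected polynomial time. \qed

\subsection{Computing the Signal in Theorem~\ref{thm:fptas}}\label{app:dp}

A design is determined by its flow and its value. So we need the design in $\mathcal M$ that minimizes the vector $(f\cdot b+dr,\,f)$ lexicographically. Among the path designs, Dijkstra's algorithm finds the minimum, using the lexicographically ordered edge lengths $(b_e+da_e,\chi_{\{e\}})$.

For the other designs, we treat each of the at most $mN$ scales separately. Take a nice tree decomposition in which every edge is introduced exactly once \citep[Chapter~7]{Cygan15}, and add $s$ and $t$ to all bags. A partial solution at a node assigns potentials to the vertices, and flow values to the edges, that are introduced in its subtree. It must satisfy $\phi_s=0$, the inequality $\Delta_e\phi\ge a_ef_e$ whenever $f_e>0$, and flow conservation at all forgotten vertices.

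The table of a node is indexed by the potential and the net outflow of each vertex in the bag. The net outflow is a multiple of $1/N$ in $[-m,m]$. Each entry stores the lexicographic minimum of $(f\cdot b,f)$ over the matching partial solutions, with zeros for the edges not yet introduced. Introducing a vertex tries all potentials. Introducing an edge tries all flow values that its inequality permits. Forgetting a vertex requires net outflow zero. A join combines entries with equal potentials, and adds their outflows and objective vectors. The lexicographic order is compatible with addition, so these updates are correct.

At the root, we require net outflow $1$ at $s$ and $-1$ at $t$, and we add $d\phi_t$ to the first coordinate. Each table has at most $((L+1)(2mN+1))^{k+3}$ entries. As $n\le m+1$, the total number of operations is $(m/\epsilon)^{O(k)}$. \qed

\subsection{Proof of Proposition~\ref{prop:concave}}\label{app:concave}

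Fix a state $(\alpha^0,b^0)$, and let $x$ be the equilibrium in a best subnetwork. Let $y\mapsto a_ey+h_e$ be the tangent of $g_e$ at $x_e$. It lies above $g_e$, and it has $a_e>0$ and $h_e\ge g_e(0)\ge0$. The flow $x$ is balanced, at the same cost, in the affine game with slopes $\alpha^0a$ and offsets $\alpha^0h+b^0$.

Scaling all slopes leaves electrical flows unchanged and scales effective resistances. So Lemma~\ref{lem:forward} yields a subnetwork $F$, forward for the slopes $a$, such that the linear function
\[
 \ell(\alpha,b)=f^F\cdot(\alpha h+b)+\alpha\,d\,r_F
\]
satisfies $\ell(\alpha^0,b^0)\le\lambda^*(\alpha^0,b^0)$. Now take any state $(\alpha,b)$, and let $y$ be the equilibrium in $F$. As in Lemma~\ref{lem:design},
\[
 \lambda^*(\alpha,b)\le\sum_{e\in F}f^F_e\bigl(\alpha g_e(y_e)+b_e\bigr)\le\sum_{e\in F}f^F_e\bigl(\alpha a_ey_e+\alpha h_e+b_e\bigr)=\ell(\alpha,b).
\]
Thus $\lambda^*$ is touched from above by a linear function at every state, and it is concave. The believed costs depend only on the posterior mean of $(\alpha,b)$. So Jensen's inequality applies as in the proof of Theorem~\ref{thm:bound}. \qed

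\end{document}
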